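\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Example}{Example}

\newcommand{\To}{\Rightarrow}
\newcommand{\OBL}{\mathrm{O}}
\newcommand{\PERM}{\mathrm{P}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\Occ}{\mathit{Occ}}

\title{Computing Strong and Weak Permissions:\\
Tight Bounds under Priority Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the cost of computing the extension of a theory in
the Defeasible Deontic Logic of Governatori, Olivieri, Rotolo and Scannapieco,
when the superiority relation is consulted through unit-time tests
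``is $r>s$?''. Let $S$ count the rules and literal occurrences of the theory,
and let $k$ be the largest number of rules that ever have to act as a team
against the attacks on one literal. We give a randomised algorithm that never
errs, is not told $k$, and takes expected time $O(kS\log(2S/k))$ on every
finite theory, however large the superiority relation is. We prove a matching
lower bound for all large $S$ and all $k\le S$. In particular, the published
bound $O(S)$ does not hold for all theories in this model. We recover it for
priorities given by ranks or by orders of bounded width and, in expectation,
for loop-free theories whose priorities have bounded induced matchings.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether an action is permitted often depends on which of several norms
prevails. A doctor may be allowed by a professional code to keep a record
secret, and required by a statute to disclose it. A legal system seldom settles
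such conflicts by listing pairs of norms. It gives criteria, such as the rank
of the issuing authority or the date of enactment, by which two norms can be
compared when the need arises. The resulting relation is easy to test, but it
can be far larger than the norms themselves.

Governatori, Olivieri, Rotolo and Scannapieco \cite{GORS} developed a
Defeasible Logic for this kind of reasoning. It has obligations, weak and
strong permissions in the sense of von Wright \cite{vW}, and ordered chains of
obligations and permissions. Their main result \cite[Theorems 31 and 32]{GORS}
states that the \emph{extension} of a theory, that is, the set of all its
conclusions, can be computed in time $O(S)$. Here $S$ counts rules and literal
occurrences, and the superiority relation $>$ is stored in hash tables. The
present state of the question can be summarised in three points:
\begin{itemize}
\item Propositional Defeasible Logic has linear complexity when the pairs in
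$>$ count towards the size of the input \cite{Maher}. The algorithm of
\cite{GORS} builds on this result and on \cite{LG}, and later work gives linear
bounds for related logics \cite{Goals,Scalable}.
\item These methods work through the relevant priority pairs, of which there
may be $\Theta(S^2)$. The analysis in \cite{GORS} charges constant time for
collecting all the rules that a given rule defeats (lines 15 and 24 of its
Algorithm 5).
\item With chains, one priority pair can decide conflicts over many literals.
The established technique then gives $O(S+\ell\,|{>}|)$, where $\ell$ is the
length of the longest chain (Proposition~\ref{prop:list}).
\end{itemize}
We remove the dependence on $|{>}|$ and on $\ell$, and identify what has to
take their place. The results go in three directions.

\begin{description}
\item[Permissions and teams.] Several rules may join forces against the attacks
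on a literal. Let $k$ be the largest team needed at any point of a proof
(Definition~\ref{def:team}). When $>$ is available through tests, the
randomised complexity of computing the extension is
\[
\Theta\bigl(kS\log(2S/k)\bigr)
\]
throughout the range $1\le k\le S$ (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). This is our main result. For bounded $k$ it gives
$O(S\log S)$, where processing the priority pairs can take quadratic time.

\item[Permissions and hierarchies.] If the priorities come from ranks, or form
a partial order of bounded width, deterministic time $O(S)$ suffices
(Theorem~\ref{thm:width}).

\item[Permissions and loops.] For loop-free theories the randomised complexity
is $\Theta(hS)$, where $h$ bounds the induced matchings among conflicting rules
(Theorem~\ref{thm:loopfree}). It follows that every hereditary class of
priority patterns either allows expected time $O(S)$ without loops and
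$O(S\log S)$ with loops, or requires $\Omega(S^2)$ tests
(Corollary~\ref{cor:dichotomy}).
\end{description}

The lower bounds show that the unrestricted bound $O(S)$ is false if $>$ can
only be looked up pair by pair. Our results therefore correct that statement,
and improve on the bound that the known technique supports. If $>$ is given as
a list, the two methods can be combined to obtain the better of the two bounds.

Section~\ref{sec:informal} explains the ideas informally, and
Section~\ref{sec:logic} fixes the logic. Section~\ref{sec:algos} presents the
algorithms, and Section~\ref{sec:results} proves the upper and lower bounds.
Section~\ref{sec:discussion} considers the different types of permission and
listed priorities. Section~\ref{sec:related} reviews related work.

\section{Priorities and teams}\label{sec:informal}

\subsection{Why teams matter}

\begin{Example}[A duty to report]
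Suppose that the antecedents of these four rules are facts:
\[
\begin{array}{ll}
t_1:\mathit{CourtOrder}\To_\OBL\mathit{Report}\qquad &
s_1:\mathit{Confidential}\To_\PERM\neg\mathit{Report}\\
t_2:\mathit{Epidemic}\To_\OBL\mathit{Report} &
s_2:\mathit{SmallPractice}\To_\PERM\neg\mathit{Report}.
\end{array}
\]
If the only priorities are $t_1>s_1$ and $t_2>s_2$, reporting is obligatory,
and a team of two rules is needed to show it. If instead every rule has a rank,
and higher ranks prevail, then the best ranked obligation overrides every
permission that any obligation overrides. A team of one is enough, no matter
how many rules take part.
\end{Example}

A small team is a short explanation of why the attacks fail. The difficulty is
to find it. The team is not given, and it changes during a proof as rules
become applicable or are discarded.

\subsection{Finding a team by imitation}

For each attacking rule we remember one rule that overrides it, called its
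\emph{witness}. When an attacker needs a new witness, it tries candidates of
two kinds: a random rule, and the witness of a random attacker. A rule that has
been useful is therefore tried more often. A member of a team that survives
never loses the attackers that have chosen it, so it can only become easier to
find. This feedback gives the optimal bound without ever constructing the team.

\section{Defeasible Deontic Logic and its contests}\label{sec:logic}

We restate the logic of \cite[Definitions 1--11]{GORS}, grouping the clauses
that mention the superiority relation.

A \emph{literal} is an atom or a negated atom, and $\non q$ is the complement
of $q$. A \emph{modal literal} has the form $\Box q$ or $\neg\Box q$, where
$\Box\in\{\OBL,\PERM\}$.

\begin{defn}[Theory]
A \emph{theory} $D=(F,R,>)$ consists of a finite set $F$ of literals and modal
literals, a finite set $R$ of rules, and a binary relation $>$ on $R$. A rule
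$r$ has a body $B(r)$, which is a set of literals and modal literals, and has
one of the forms
\[
B(r)\To_\OBL c_1\otimes\dots\otimes c_m\odot c_{m+1}\odot\dots\odot c_n,
\qquad
B(r)\To_\PERM c_1\odot\dots\odot c_n,
\qquad
B(r)\leadsto c_1,
\]
where $1\le m\le n$. Rules of the last form are \emph{defeaters}. The
\emph{size} $S$ of $D$ is $|R|$ plus the number of places at which a literal
appears in $F$ or $R$. We assume $S\ge1$.
\end{defn}

From now on an \emph{occurrence} of $q$ is a head position $(r,j)$ with
$c_j=q$. In a rule of the first form the first $m$ occurrences have type
$\OBL$ and the others have type $\PERM$. In a rule of the second form all have
type $\PERM$. The occurrence in a defeater has neither type. We write $\Occ[q]$
for the set of occurrences of $q$, and $\Occ^\Box[q]$ for those of type $\Box$.
An occurrence $t$ \emph{beats} an occurrence $s$, written $t>s$, if their rules
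are so related.

A \emph{tagged literal} is $+\partial_\Box q$ (proved with modality $\Box$) or
$-\partial_\Box q$ (refuted with modality $\Box$). For $a=\Box q$ put
$a^+=+\partial_\Box q$ and $a^-=-\partial_\Box q$. For $a=\neg\Box q$ exchange
the two.

\begin{defn}[Applicable, discarded]\label{def:app}
Let $X$ be a set of tagged literals. An occurrence $(r,j)$ is \emph{applicable}
in $X$ if all of the following hold:
\begin{enumerate}
\item every non-modal literal of $B(r)$ is in $F$, and $a^+\in X$ for every
modal $a\in B(r)$;
\item for every $(r,i)$ of type $\OBL$ with $i<j$, we have
$+\partial_\OBL c_i\in X$, and $c_i\notin F$ or $\non c_i\in F$;
\item for every $(r,i)$ of type $\PERM$ with $i<j$, we have
$-\partial_\PERM c_i\in X$.
\end{enumerate}
It is \emph{discarded} in $X$ if at least one of the following holds:
\begin{enumerate}
\item some non-modal literal of $B(r)$ is not in $F$, or $a^-\in X$ for some
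modal $a\in B(r)$;
\item some $(r,i)$ of type $\OBL$ with $i<j$ has $-\partial_\OBL c_i\in X$ or
$c_i\in F$;
\item some $(r,i)$ of type $\PERM$ with $i<j$ has $+\partial_\PERM c_i\in X$.
\end{enumerate}
An occurrence that is not discarded is \emph{live}.\footnote{In the second
clause for discarding we use only positions before $j$, following the
explanation after \cite[Definition 7]{GORS}. We also let a rule with a mixed
chain attack with the type of the position concerned. Neither reading affects
the lower bounds of Section~\ref{sec:results}, which use no chains.}
\end{defn}

\begin{defn}[Contest]
Each literal $q$ has two \emph{contests},
\[
K_1(q)=\bigl(\Occ[q],\ \Occ^\OBL[\non q]\bigr),\qquad
K_2(q)=\bigl(\Occ^\OBL[q],\ \Occ[\non q]\setminus\Occ^\OBL[\non q]\bigr).
\]
In a contest $(T,A)$ the members of $T$ are \emph{defenders}, those of $A$ are
\emph{attackers}, and the \emph{size} is $|T|+|A|$. An attacker is
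\emph{settled} in $X$ if it is discarded or beaten by an applicable defender.
The contest is \emph{won} in $X$ if every attacker is settled. It is
\emph{lost} in $X$ if some applicable attacker is beaten by no live defender.
\end{defn}

A contest may be neither won nor lost. Each occurrence belongs to at most three
contests, so the sizes of the contests sum to at most $3S$.

\begin{defn}[Proof]\label{def:proof}
A \emph{proof} is a finite sequence of tagged literals, each of which satisfies
the following condition in the set $X$ of its predecessors.
\begin{description}
\item[$+\partial_\OBL q$:] $\OBL q\in F$; or else none of $\OBL\non q$,
$\neg\OBL q$, $\PERM\non q$ is in $F$, some member of $\Occ^\OBL[q]$ is
applicable, and both $K_1(q)$ and $K_2(q)$ are won.
\item[$-\partial_\OBL q$:] $\OBL q\notin F$; and moreover one of $\OBL\non q$,
$\neg\OBL q$, $\PERM\non q$ is in $F$, or all of $\Occ^\OBL[q]$ is discarded,
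or $K_1(q)$ is lost, or $K_2(q)$ is lost.
\item[$+\partial_\PERM q$:] $\PERM q\in F$; or else neither $\OBL\non q$ nor
$\neg\PERM q$ is in $F$, some member of $\Occ^\PERM[q]$ is applicable, and
$K_1(q)$ is won.
\item[$-\partial_\PERM q$:] $\PERM q\notin F$; and moreover $\OBL\non q$ or
$\neg\PERM q$ is in $F$, or all of $\Occ^\PERM[q]$ is discarded, or $K_1(q)$ is
lost.
\end{description}
A \emph{stage} is the set of members of a possibly empty proof. The
\emph{extension} $E(D)$ is the set of provable tagged literals over the atoms
of $D$.
\end{defn}

Being applicable, discarded, settled, won or lost is preserved when $X$ grows,
and so are the four proof conditions. We refer to this as \emph{monotonicity}.
Our upper bounds need neither consistency of $F$ nor acyclicity of $>$.

\begin{defn}[Team number, matching number]\label{def:team}
A \emph{team} for $T'\subseteq T$ against $A'\subseteq A$ is a set
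$C\subseteq T'$ such that every member of $A'$ beaten by a member of $T'$ is
beaten by a member of $C$. The \emph{team number} of $D$ is the least $k\ge1$
such that, at every stage and in every contest, there is a team of size at most
$k$
\begin{enumerate}
\item for the applicable defenders against the live attackers, and one
\item for the live defenders against the applicable attackers.
\end{enumerate}
An \emph{induced matching} of size $m$ in a contest consists of defenders
$t_1,\dots,t_m$ and attackers $s_1,\dots,s_m$ such that $t_i>s_j$ iff $i=j$.
The \emph{matching number} of $D$ is the least $h\ge1$ that bounds the sizes of
all induced matchings.
\end{defn}

The matching number does not refer to proofs, and it gives a convenient way to
bound the team number.

\begin{prop}\label{prop:kh}
Every theory satisfies $k\le h\le S$. If $>$ is given by ranks, that is, if
$r>s$ iff $\rho(r)>\rho(s)$ for some $\rho:R\to\mathbb{R}$, then $k=h=1$.
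\end{prop}

\begin{proof}
Each member of an inclusion-minimal team beats an attacker that no other member
beats. These pairs form an induced matching, so $k\le h$, and $h\le S$ is
clear. With ranks, an induced matching of size two would give
$\rho(t_1)>\rho(s_1)\ge\rho(t_2)>\rho(s_2)\ge\rho(t_1)$.
\end{proof}

\section{Algorithms for the extension}\label{sec:algos}

We first fix the model of computation, then give three auxiliary procedures and
the main algorithm, and finally state their properties.

\subsection{Notation and model}

We use a random access machine with words of $O(\log S)$ bits and access to
random words. Atoms and rules are numbered consecutively. The sets $F$ and $R$
are given explicitly. The relation $>$ is available through \emph{tests}: for
two given rules $r$ and $s$, one step decides whether $r>s$. A test may be a
table lookup or the evaluation of a fixed criterion. Expectations are over the
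random choices of the algorithm, for a fixed theory. We write $\log$ for the
binary logarithm.

Each occurrence carries two \emph{flags}, recording whether it is applicable
and whether it is discarded in the current stage. Each contest has two
\emph{monitors}, which report whether it is won and whether it is lost. A call
to a monitor supplies the flags of its contest that have been set since the
previous call. Once a monitor has answered \emph{yes}, it is not called again.

\subsection{Algorithms}

Fix a contest $(T,A)$. Algorithm~\ref{alg:search} looks for an \emph{eligible}
defender that beats $s$. Eligible means live in one monitor and applicable in
the other. The \emph{pool} $W$ is an array of defenders, in which repetitions
are allowed. One iteration of the loop is a \emph{probe}.

\begin{algorithm}[ht]
\caption{\textsc{Search}$(s,\text{eligibility},W)$}\label{alg:search}
\begin{algorithmic}[1]
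\For{$|T|$ iterations}
  \State toss a fair coin
  \If{it shows heads and $W$ is not empty}
    \State $t\gets$ a uniformly random entry of $W$
  \Else
    \State $t\gets$ a uniformly random member of $T$
  \EndIf
  \If{$t$ is eligible and $t>s$} \Return $t$ \EndIf
\EndFor
\State scan $T$; \Return an eligible $t$ with $t>s$, or \emph{fail} if there is
none
\end{algorithmic}
\end{algorithm}

Because of the final scan, a search fails exactly when no suitable defender
exists. It always takes time $O(|T|+1)$.

Algorithm~\ref{alg:lost} monitors whether the contest is lost. Its pool is
initially empty, persists between calls, and gains one entry $W[s]$, the
witness of $s$, for each attacker $s$ that becomes applicable. Each defender
keeps a list of the attackers of which it is the witness, so that line 1
requires no search.

\begin{algorithm}[ht]
\caption{\textsc{CheckLost}}\label{alg:lost}
\begin{algorithmic}[1]
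\For{each attacker $s$ that is newly applicable or whose witness is newly
discarded}
  \State $t\gets\textsc{Search}(s,\text{live},W)$
  \If{the search fails} \Return \emph{yes} \EndIf
  \State $W[s]\gets t$
\EndFor
\State \Return \emph{no}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:won} monitors whether the contest is won. Before the first
call it puts the attackers in a uniformly random order $s_1,\dots,s_{|A|}$ and
sets $i=1$. It passes through this order once, waiting whenever it meets an
attacker that is not settled.

\begin{algorithm}[ht]
\caption{\textsc{CheckWon}}\label{alg:won}
\begin{algorithmic}[1]
\If{this is not the first call}
  \If{$s_i$ is live and no newly applicable defender beats it}
    \Return \emph{no}
  \EndIf
  \State $i\gets i+1$
\EndIf
\State $W\gets$ the empty pool
\While{$i\le|A|$}
  \If{$s_i$ is live}
    \State $t\gets\textsc{Search}(s_i,\text{applicable},W)$
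    \If{the search fails} \Return \emph{no} \EndIf
    \State append $t$ to $W$
  \EndIf
  \State $i\gets i+1$
\EndWhile
\State \Return \emph{yes}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} builds a proof one conclusion at a time. It considers
only literals over the atoms of $D$, and it uses neither randomness nor tests
outside the monitors.

\begin{algorithm}[ht]
\caption{\textsc{ComputeExtension}}\label{alg:main}
\begin{algorithmic}[1]
\State $X\gets\emptyset$; compute all flags; call all monitors
\State enqueue every tagged literal whose proof condition holds
\While{the queue is not empty}
  \State move the first element of the queue to $X$, and update the flags
  \State call the unfinished monitors of each contest in which a flag changed
  \For{each $q$ such that a flag in $\Occ[q]\cup\Occ[\non q]$ changed}
    \State enqueue each $\pm\partial_\Box q$ whose condition holds, unless it
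    was enqueued before
  \EndFor
\EndWhile
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the procedures}

The lemmas of this subsection are proved in Appendix~\ref{sec:appendix}. The
first one reduces the whole problem to the monitors.

\begin{lem}\label{lem:driver}
With any monitors that always answer correctly, Algorithm~\ref{alg:main}
returns $E(D)$. Every value of $X$ is a stage, and the sequence of stages and
calls does not depend on the monitors' random choices. The work outside the
monitors takes time $O(S)$. A monitor of a contest of size $N$ is called at
most $2N+1$ times.
\end{lem}

The next lemma is the core of the upper bound. It makes no assumption on the
number of searches.

\begin{lem}\label{lem:urn}
Let $n=|T|\ge1$, let $k,m\ge1$, and fix $C\subseteq T$ with $|C|\le k$.
Consider a sequence of searches, each of which may depend on the earlier ones,
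such that
\begin{enumerate}
\item[(a)] the pool never has more than $m$ entries;
\item[(b)] in every search, some eligible member of $C$ beats the attacker;
\item[(c)] each defender returned is appended to the pool or overwrites an
entry that is not in $C$, and the pool changes in no other way.
\end{enumerate}
Then the searches take expected total time $O(kn+km\log(2+m/k))$.
\end{lem}

\begin{lem}\label{lem:monitors}
Algorithms~\ref{alg:lost} and~\ref{alg:won} always answer correctly. If the
team number is at most $k$, then during Algorithm~\ref{alg:main} each of them
spends expected total time $O(1+kN\log(2+N/k))$ on a contest of size $N$.
\end{lem}

The last two lemmas serve the linear cases. Lemma~\ref{lem:slots} is not new.
It is the on-line chain partition of Felsner \cite{Felsner}, obtained by the
method of Agarwal and Garg \cite{AG}, in the form that we need.

\begin{lem}\label{lem:slots}
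Let $\succeq$ be a preorder, testable in constant time, with no $w+1$ pairwise
incomparable elements. As elements are inserted into a set, we can maintain at
most $w^2$ \emph{slots}, each holding an inserted element, in time $O(w^2)$ per
insertion. For every inserted $x$ some slot holds a $y\succeq x$. Slots are
never deleted, and the content $y$ of a slot is only ever replaced by some
$y'\succeq y$.
\end{lem}

\begin{lem}\label{lem:static}
Let $D$ have matching number $h$, let $(T,A)$ be a contest, and let
$T'\subseteq T$ and $A'\subseteq A$. Whether every member of $A'$ is beaten by
a member of $T'$ can be decided without error, and without knowing $h$, in
expected time $O(1+h(|T'|+|A'|))$.
\end{lem}

\section{Computational results}\label{sec:results}

\subsection{The general bound}

\begin{thm}\label{thm:upper}
For every theory $D$ of size $S$ and team number at most $k\le S$,
Algorithm~\ref{alg:main} returns $E(D)$ on every run. It uses $O(S)$ words of
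memory and expected time $O(kS\log(2S/k))$.
\end{thm}

\begin{proof}
Soundness and completeness follow from Lemmas~\ref{lem:driver}
and~\ref{lem:monitors}. There are $O(S)$ contests. Each has size at most $S$,
and their sizes sum to at most $3S$. The same lemmas therefore bound the
expected time by $O(kS\log(2+S/k))$, which is $O(kS\log(2S/k))$ for $k\le S$. A
monitor stores a constant number of words for each occurrence in its contest.
\end{proof}

\begin{thm}\label{thm:lower}
There is a constant $\gamma>0$ with the following property. Let $S\ge768$ and
$1\le k\le S$. Suppose that a randomised algorithm, with access to $>$ only
through tests, returns $E(D)$ with probability at least $2/3$ for every theory
of size at most $S$ and team number at most $k$. Then on some such theory its
expected number of tests is at least $\gamma kS\log(2S/k)$.

This holds already for theories with no facts, defeaters or chains, and with
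$>$ transitive and acyclic. For $k=1$ these theories have matching number $1$.
\end{thm}

\begin{proof}
The idea is to hide a sequence of $L$ refutations. Each of them discards half
of the remaining defenders in all the contests that matter, and thereby enables
the next refutation.

\paragraph{The rules.}
Fix $L\ge2$ and put $Z_0=\{0,1\}^{2L}$. A \emph{gadget} is a pair $g=(i,v)$
with \emph{coordinate} $i\in\{1,\dots,2L\}$ and bit $v\in\{0,1\}$. We use an
atom $p_g$ for each gadget and an atom $y_u$ for each binary string $u$ of
length at most $2L$, including the empty string $\varepsilon$. The rules are
\[
\begin{array}{rll}
&\To_\OBL y_\varepsilon, &\\
&\OBL y_u,\ \OBL p_{(i,1-v)}\To_\OBL y_{uv}
  \quad& (1\le i\le 2L,\ |u|=i-1,\ v\in\{0,1\}),\\
t_{g,z,a}:&\OBL y_z\To_\OBL p_g & (z\in Z_0,\ 1\le a\le k),\\
s_{g,e}:&\To_\PERM\neg p_g & (1\le e\le k4^L),
\end{array}
\]
where $g$ ranges over the $4L$ gadgets. We call the $s_{g,e}$ the attackers of
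$g$. The size is at most $8\cdot4^L+12Lk4^L+8Lk4^L\le24Lk4^L$.

\paragraph{The priorities.}
Choose a \emph{hidden sequence} of attackers $\sigma_1,\dots,\sigma_L$, and
write $g_j=(i_j,v_j)$ for the gadget of $\sigma_j$. Each $\sigma_j$ is uniform
among the attackers whose coordinate is not one of $i_1,\dots,i_{j-1}$. Given
the earlier choices, $v_j$ is thus a fair bit independent of $i_j$, and
$\sigma_j$ has at least
\[
M=2Lk4^L
\]
equally likely values. Put
$Z_j=\{z\in Z_0: z_{i_1}=v_1,\dots,z_{i_j}=v_j\}$.

A \emph{cell} is a pair $(s,z)$ of an attacker and a string in $Z_0$. It is
\emph{cut at level $j$} if $s=\sigma_j$ and $z\in Z_{j-1}$. For each cell
choose $\alpha(s,z)\in\{1,\dots,k\}$ uniformly and independently of everything
else. The relation $>$ consists exactly of the pairs
\[
t_{g,z,\alpha(s,z)}>s,\qquad
\text{where $s$ is an attacker of $g$ and $(s,z)$ is not cut.}
\]
No rule is both superior and inferior, so $>$ is transitive and acyclic.

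Only the contests $K_2(p_g)$ contain a defender that beats an attacker. For
fixed $g$ and $z$, the $k$ rules $t_{g,z,a}$ have the same body; call them a
block. The applicable defenders form a union of blocks, and so do the live
ones. Every block beats all attackers of $g$ outside the hidden sequence, and
$g$ has at most one attacker in that sequence. Hence any nonempty union of
blocks contains a single block that is a team for it, and the team number is at
most $k$. If $k=1$, all attackers of $g$ but at most one are beaten by every
defender, so the matching number is $1$.

\paragraph{The extension.}
We claim that $-\partial_\OBL p_g$ is provable iff $g\in\{g_1,\dots,g_L\}$.
There are no rules for $\neg y_u$. So $y_\varepsilon$ is never refuted as an
obligation, and $y_{uv}$ can be refuted exactly when $y_u$ or $p_{(i,1-v)}$ has
been.

Suppose that $p_{g_1},\dots,p_{g_{j-1}}$ have been refuted. Then $y_z$ can be
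refuted for every $z\notin Z_{j-1}$. This discards all defenders that beat
$\sigma_j$. The contest $K_2(p_{g_j})$ is lost, and $p_{g_j}$ can be refuted.

Conversely, consider the first line of a proof that has the form
$-\partial_\OBL p_g$ with $g\notin\{g_1,\dots,g_L\}$, and take $z\in Z_L$.
Before this line no $y_u$ with $u$ a prefix of $z$ has been refuted. The block
of $g$ and $z$ is therefore live, and it beats all attackers of $g$. Also,
$K_1(p_g)$ has no attackers. The proof condition for the line fails, and the
claim follows.

\paragraph{The factor $k$.}
Suppose that the algorithm makes at most $\theta$ tests in expectation on each
of these theories. We may assume that it never repeats a test. A test
$t_{g,z,a}>s$, with $s$ an attacker of $g$, \emph{belongs} to the cell $(s,z)$,
and is \emph{relevant} if $a=\alpha(s,z)$. All tests that are not relevant are
answered negatively.

Fix the hidden sequence and the algorithm's random choices. Then the run up to
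any point is determined by which earlier tests were relevant. If a test is
preceded by fewer than $k/2$ tests in its cell, it is relevant with conditional
probability at most $2/k$. Every other relevant test is the only relevant test
in a cell that receives at least $k/2$ tests. Averaging over all choices, the
expected number of relevant tests is at most $2\theta/k+2\theta/k$.

Put $b=\lfloor24\theta/k\rfloor$. By Markov's inequality, with probability at
least $2/3-1/6=1/2$ the algorithm is correct and makes at most $b$ relevant
tests. Fix $\alpha$ and the algorithm's random choices so that this still holds
with probability at least $1/2$ over the hidden sequence. We obtain a
deterministic decision tree of depth at most $b$. It asks whether given cells
are cut, and it outputs $\{g_1,\dots,g_L\}$ with probability at least $1/2$.

\paragraph{The factor $L$.}
The \emph{level} of a run of this tree is the highest level of a cut cell that
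it has asked about so far, and is initially $0$. The \emph{pattern} of a run
consists of the times $\tau_1<\dots<\tau_r\le b$ at which the level rises and
the levels $j_1<\dots<j_r\le L$ reached at those times. Fix a pattern, and put
$j_0=0$ and $d_m=j_m-j_{m-1}$.

For $1\le m\le r$, run the tree as if only the cells of levels at most
$j_{m-1}$ were cut. Let $\mathcal{E}_m$ be the event that this simulated run
has a $\tau_m$th question, and that the cell in it is cut at level $j_m$. This
event depends only on $\sigma_1,\dots,\sigma_{j_m}$. Given
$\sigma_1,\dots,\sigma_{j_{m-1}}$, the cell $(s,z)$ in the question is fixed.
The event requires $z_{i_j}=v_j$ for the $d_m-1$ indices $j$ strictly between
$j_{m-1}$ and $j_m$, and then $\sigma_{j_m}=s$. Hence
\[
\Pr[\mathcal{E}_m\mid\sigma_1,\dots,\sigma_{j_{m-1}}]\le 2^{1-d_m}/M.
\]
Next, run the tree as if only the cells of levels at most $j_r$ were cut, and
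let $\mathcal{E}$ be the event that the output is $\{g_1,\dots,g_L\}$. Given
$\sigma_1,\dots,\sigma_{j_r}$, this output is fixed. To be correct it must
contain at most one gadget of each coordinate, and must contain
$g_{j_r+1},\dots,g_L$. So the conditional probability of $\mathcal{E}$ is at
most
\[
2^{-(L-j_r)}\le(2/3)^{L-j_r}=(2/3)^L\prod_{m=1}^r(3/2)^{d_m}.
\]
If the real run has the fixed pattern, it agrees with the $m$th simulated run
up to the $\tau_m$th question, and with the last simulated run throughout. If
it is also correct, then $\mathcal{E}_1,\dots,\mathcal{E}_r$ and $\mathcal{E}$
all occur. We multiply the conditional bounds and sum over all patterns. Since
$\sum_{d\ge1}2^{1-d}(3/2)^d=6$, we obtain
\[
\frac12\le\Bigl(\frac23\Bigr)^L\sum_{r=0}^{b}\binom{b}{r}
\Bigl(\frac6M\Bigr)^r\le\Bigl(\frac23\Bigr)^L\exp(6b/M).
\]
For $L\ge2$ this gives $6b/M\ge L\ln(3/2)-\ln2\ge L/20$, and so
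$\theta\ge kML/2880$.

\paragraph{The parameters.}
If $S\ge768k$, take the largest $L$ with $24Lk4^L\le S$. Then $L\ge2$,
$M=\Theta(S)$ and $L=\Theta(\log(2S/k))$, as required. If $S<768k$, use the
construction with $\lfloor S/768\rfloor$ in place of $k$. It gives
$\theta=\Omega(S^2)$, which suffices because $k\log(2S/k)\le2S$.
\end{proof}

\subsection{The linear cases}

The logarithm disappears when rules for the same literal can be compared with
one another.

\begin{thm}\label{thm:width}
Let $\succeq$ be a preorder on $R$, testable in constant time, such that
$t'\succeq t>s\succeq s'$ implies $t'>s'$. Suppose that no $w+1$ pairwise
incomparable rules have a head literal in common, where $w\ge1$. Then $E(D)$
can be computed deterministically in time $O(w^2S)$.

In particular, tests of $>$ alone give time $O(S)$ if $>$ is known to be given
by ranks, and $O(w^2S)$ if $>$ is known to be a strict partial order of width
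at most $w$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:driver} it is enough to give monitors that take time
$O(w^2(N+1))$ on a contest of size $N$. We compare occurrences by their rules.

To detect a win, keep the slots of Lemma~\ref{lem:slots} for the applicable
defenders. An attacker is beaten by an applicable defender iff it is beaten by
the content of a slot. So whether it is settled can be checked in time
$O(w^2)$. Keep a pointer into $A$, and at each call advance it to the first
attacker that is not settled. The contest is won iff there is none.

To detect a loss, keep slots for the applicable attackers. If $y\succeq s$,
then every defender that beats $y$ beats $s$. Hence the contest is lost iff the
content of some slot is beaten by no live defender. Give each slot a pointer
into $T$. At each call, advance it past the defenders that are discarded or do
not beat the content. A defender that has been passed remains unsuitable when
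the content is replaced, so no pointer has to move back.

There are $O(N+1)$ calls and insertions, each costing $O(w^2)$ apart from
pointer movements. These movements cost $O(w^2N)$ in total.

For ranks, let $r\succeq s$ iff not $s>r$; then $w=1$. For a strict partial
order, let $r\succeq s$ iff $r>s$ or $r=s$.
\end{proof}

The \emph{dependency graph} of $D$ has the atoms as vertices. For each rule it
has an edge from the atom of every modal literal of the body to the atom of
$c_1$, and edges from the atom of each $c_j$ to that of $c_{j+1}$. We call $D$
\emph{loop-free} if this graph is acyclic.

\begin{thm}\label{thm:loopfree}
For loop-free theories of size at most $S$ and matching number at most
$h\le S$, the extension can be computed without error in expected time $O(hS)$.
For $S\ge6$, every algorithm that accesses $>$ by tests and is correct with
probability at least $2/3$ needs $\Omega(hS)$ expected tests on some such
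theory.
\end{thm}

\begin{proof}
By monotonicity, proofs can be concatenated. So a tagged literal is in $E(D)$
iff its proof condition holds in $E(D)$. Process the atoms in a topological
order of the dependency graph, which has $O(S)$ edges. The flags of an
occurrence depend only on conclusions about earlier atoms. They are therefore
final when its atom is reached, and all flags can be maintained in time $O(S)$
as in Lemma~\ref{lem:driver}. A contest is won iff every live attacker is
beaten by an applicable defender. It is not lost iff every applicable attacker
is beaten by a live defender. Two applications of Lemma~\ref{lem:static} to
each contest give the upper bound.

For the lower bound put $n=\lfloor S/3\rfloor$ and
$m=\min(h,\lfloor S/6\rfloor)$, so that $n\ge2m$. Take the rules
$t_i:\ \To_\OBL p$ for $1\le i\le n$ and $s_j:\ \To_\PERM\neg p$ for
$1\le j\le m$. Choose a uniformly random injection
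$\alpha:\{1,\dots,m\}\to\{1,\dots,n\}$ and, independently, a uniformly random
$e\in\{1,\dots,m\}$. Let $D_1$ have the priorities $t_{\alpha(j)}>s_j$ for all
$j$, and let $D_0$ omit the one with $j=e$. Then $+\partial_\OBL p$ is provable
in $D_1$ and not in $D_0$.

Run the algorithm on both theories with the same random choices, and let
$\theta$ bound its expected number of tests. The runs agree until the omitted
pair is tested, so this happens with probability at least $1/3$. The run on
$D_1$ is independent of $e$. By Markov's inequality it makes more than
$x=6\theta/m$ tests of the form $t_i>s_e$ with probability at most $1/6$. Thus,
with probability at least $1/6$, the omitted pair is among the first $x$ such
tests in both runs. But given $D_0$ and the random choices, $\alpha(e)$ is
uniform among $n-m+1\ge n/2$ values. Hence $2x/n\ge1/6$, that is,
$\theta\ge mn/72=\Omega(hS)$.
\end{proof}

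For matching number $1$, Theorems~\ref{thm:upper}, \ref{thm:lower}
and~\ref{thm:loopfree} show that loops raise the complexity from $\Theta(S)$ to
$\Theta(S\log S)$. For the next statement, regard a contest as a bipartite
graph with an edge for each defender and attacker such that $t>s$.

\begin{cor}\label{cor:dichotomy}
Let $\mathcal{C}$ be a class of finite bipartite graphs, with distinguished
sides, that is closed under isomorphism and induced subgraphs. Consider the
theories all of whose contests are in $\mathcal{C}$, with $>$ accessed by
tests.
\begin{enumerate}
\item If, for some $m$, the graph of $m$ disjoint edges is not in
$\mathcal{C}$, then the extension can be computed in expected time
$O(S\log S)$, and in expected time $O(S)$ for loop-free theories.
\item Otherwise the randomised complexity is $\Theta(S^2)$, even for loop-free
theories.
\end{enumerate}
\end{cor}

\begin{proof}
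In the first case $k\le h\le m$, and Theorems~\ref{thm:upper}
and~\ref{thm:loopfree} apply. In the second case $\mathcal{C}$ contains every
bipartite graph of maximum degree at most one. It thus contains all contests of
the theories $D_0$ and $D_1$ above, which for $h=S$ require $\Omega(S^2)$
tests. Theorem~\ref{thm:upper} with $k=S$ gives $O(S^2)$.
\end{proof}

\section{Discussion: Types of Permission and Listed Priorities}
\label{sec:discussion}

\paragraph{Weak and strong permission.}
In \cite{GORS} a literal $q$ is weakly permitted when
$-\partial_\OBL\non q$ is provable, and strongly permitted when
$+\partial_\PERM q$ is. Both can be read from the extension. The proof of
Theorem~\ref{thm:lower} uses only the conclusions $-\partial_\OBL p_g$, so
listing the weak permissions already requires the full number of tests.

The third notion in \cite{GORS} lets defeaters support permissions. This
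changes the set $\Occ^\PERM[q]$ in the conditions for $\pm\partial_\PERM$ and
leaves the contests as they are. Our upper bounds hold with the same proofs,
the team number now referring to the stages of the modified logic.

\paragraph{Ordinary Defeasible Logic.}
In the logic of \cite{ABGM,Maher} each literal $q$ has one contest. Its
defenders are the strict and defeasible rules for $q$, and its attackers are
all rules for $\non q$. The remaining clauses do not mention $>$ and can be
maintained by counters. Theorems~\ref{thm:upper} and~\ref{thm:width} therefore
apply to that logic as well.

\paragraph{Listed priorities.}
Suppose now that $>$ is given as a list. The first bound below is what the
counting technique of \cite{Maher} yields for this logic, and we record it for
comparison. As the contraction law of \cite{GORS} allows, we assume that no
literal occurs twice with the same type in one head.

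\begin{prop}\label{prop:list}
If $>$ is listed and heads have length at most $\ell$, then $E(D)$ can be
computed deterministically in time $O(S+\ell|{>}|)$. It can also be computed
without error in expected time
\[
O\bigl(S+|{>}|+\min\{\ell|{>}|,\ kS\log(2S/k)\}\bigr).
\]
\end{prop}

\begin{proof}
A listed pair of rules gives $O(\ell)$ pairs of opposite occurrences. They can
be found in time $O(\ell)$ by marking the literals of one head and scanning the
other. When a defender becomes applicable, mark the attackers that it beats as
settled, and do the same for an attacker that is discarded. Count the unsettled
attackers of each contest. For each attacker, also count the live defenders
that beat it. These counters implement both monitors with constant work for
each pair of occurrences and each flag, so Lemma~\ref{lem:driver} gives the
first bound. For the second, put $>$ in a hash table, run this algorithm and
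that of Theorem~\ref{thm:upper} in alternation, and stop when either finishes.
\end{proof}

The gain can be polynomial even after paying for reading the list. Take $m$
rules with head $q_1\otimes\dots\otimes q_m$ and $m$ rules with head
$\neg q_1\odot\dots\odot\neg q_m$. Give them bodies of length $O(m)$, and put a
priority between each rule of the first kind and each rule of the second. The
whole input has size $\Theta(m^2)$, and the counters handle $\Theta(m^3)$
pairs. For bounded team number we need expected time $O(m^2\log m)$, and for
ranks $O(m^2)$.

One might hope to repair the theorem of \cite{GORS} simply by adding $|{>}|$ to
the size. The next proposition shows what that would entail. The problem in it
is the complement of Orthogonal Vectors for $n$ vectors of dimension $n$. The
usual upper bound for it comes from fast matrix multiplication (see
\cite[Section 3.1]{BBDNS}), and we know of no $O(n^2)$ algorithm.

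\begin{prop}\label{prop:matrix}
If extensions of loop-free theories with listed priorities can be computed in
time $O(S+|{>}|)$, then one can decide in time $O(n^2)$ whether the Boolean
product of two $n\times n$ matrices has no zero entry.
\end{prop}

\begin{proof}
Let the matrices be $U$ and $V$. For each nonzero column $j$ of $U$, take an
obligation rule $t_j$ whose $\otimes$-chain lists the $q_i$ with $U_{ij}=1$, in
increasing order of $i$. For $1\le e\le n$ take
$s_e:\ \To_\PERM\neg q_1\odot\dots\odot\neg q_n$. There are no facts, all
bodies are empty, and $t_j>s_e$ iff $V_{je}=1$. The theory is loop-free, and
$S+|{>}|=O(n^2)$.

Suppose that $+\partial_\OBL q_{i'}$ and $-\partial_\PERM\neg q_{i'}$ have been
proved for all $i'<i$. Then all occurrences of $q_i$ and $\neg q_i$ are
applicable. If row $i$ of $UV$ has no zero, then $q_i$ has an occurrence, both
contests of $q_i$ are won, and $K_1(\neg q_i)$ is lost. So the two conclusions
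follow for $i$ as well.

If instead $(UV)_{ie}=0$, no occurrence of $q_i$ beats the occurrence of
$\neg q_i$ in $s_e$. That occurrence is never discarded, because a theory with
no facts and acyclic $>$ cannot both prove and refute a literal with the same
modality \cite[Proposition 13]{GORS}. So $+\partial_\OBL q_i$ is not provable.
Hence $UV$ has no zero iff every $+\partial_\OBL q_i$ is in the extension.
\end{proof}

\section{Summary and Related Work}\label{sec:related}

We have shown that, under priority tests, computing obligations and permissions
has randomised complexity $\Theta(kS\log(2S/k))$. We have also proved the bound
$O(S)$ for ranks, for orders of bounded width and, in expectation, for
loop-free theories of bounded matching number.

The closest work is \cite{GORS}, from which we take the logic and the size
measure. The propagation scheme of Algorithm~\ref{alg:main} goes back to Maher
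\cite{Maher}, and the direct treatment of priorities to Lam and Governatori
\cite{LG}. Later papers extend the language, for instance with goals
\cite{Goals} or meta-rules \cite{Meta}, or alter the proof conditions to obtain
scalability \cite{Scalable}. We know of no earlier analysis of a defeasible
logic in terms of the number of priority tests or the size of teams.

A contest with fixed flags is a set cover instance. Indyk et al.\
\cite{IMRVY} study sublinear algorithms for set cover with access to adjacency
lists. They note that with membership queries even feasibility takes
quadratically many queries, which is the observation behind the quadratic
extreme of our lower bounds. They also prove a lower bound for verifying a
cover that resembles the one in Theorem~\ref{thm:loopfree}. That small covers
can be exploited by favouring useful sets is known from Clarkson's reweighting
method \cite{Clarkson} and from algorithms for covering programs \cite{KY}. Our
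pool is a P\'olya urn used in that spirit. Our contribution is its analysis
while defenders are being discarded, and the matching lower bound for the
computation of the whole extension.

Several smaller ideas are borrowed. Keeping a witness until it fails is the
principle of watched literals \cite{Chaff}. The random order in
Algorithm~\ref{alg:won} is used as in Chan's optimisation technique
\cite{Chan}. The proof of Lemma~\ref{lem:static} uses backwards analysis
\cite{Seidel}, and the matching number is a relative of the star number of
Hanneke and Yang \cite{HY}.

We leave two questions open. The first is whether Theorem~\ref{thm:upper} has a
deterministic counterpart. The second is the exact complexity for listed
priorities with long chains and large teams, where our lower bounds on tests do
not apply and we have only Proposition~\ref{prop:matrix}.

\begin{thebibliography}{99}

\bibitem{AG} A. Agarwal and V. K. Garg. Efficient dependency tracking for
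relevant events in concurrent systems. \emph{Distributed Computing} 19, 2007.

\bibitem{ABGM} G. Antoniou, D. Billington, G. Governatori and M. J. Maher.
Representation results for defeasible logic. \emph{ACM Transactions on
Computational Logic} 2(2):255--287, 2001.

\bibitem{BBDNS} B. Bals, J. Blikstad, D. Dadush, Y. Nazari and J. Schmidt.
Revisiting diameter in directed graphs. arXiv:2606.08217, 2026.

\bibitem{Chan} T. M. Chan. Geometric applications of a randomized optimization
technique. \emph{Discrete \& Computational Geometry} 22, 1999.

\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer
programming when the dimension is small. \emph{Journal of the ACM}
42(2):488--499, 1995.

\bibitem{Felsner} S. Felsner. On-line chain partitions of orders.
\emph{Theoretical Computer Science} 175(2):283--292, 1997.

\bibitem{GORS} G. Governatori, F. Olivieri, A. Rotolo and S. Scannapieco.
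Computing strong and weak permissions in defeasible logic. \emph{Journal of
Philosophical Logic} 42(6):799--829, 2013. Statement numbers refer to
arXiv:1212.0079.

\bibitem{Goals} G. Governatori, F. Olivieri, S. Scannapieco, A. Rotolo and
M. Cristani. The rationale behind the concept of goal. \emph{Theory and
Practice of Logic Programming} 16(3), 2016.

\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning.
\emph{Journal of Machine Learning Research} 16, 2015.

\bibitem{IMRVY} P. Indyk, S. Mahabadi, R. Rubinfeld, A. Vakilian and
A. Yodpinyanee. Set cover in sub-linear time. In \emph{SODA}, 2018.
arXiv:1902.03534.

\bibitem{KY} C. Koufogiannakis and N. E. Young. A nearly linear-time PTAS for
explicit fractional packing and covering linear programs. \emph{Algorithmica}
70, 2014.

\bibitem{LG} H.-P. Lam and G. Governatori. What are the necessity rules in
defeasible reasoning? In \emph{LPNMR}, 2011.

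\bibitem{Maher} M. J. Maher. Propositional defeasible logic has linear
complexity. \emph{Theory and Practice of Logic Programming} 1(6):691--711,
2001.

\bibitem{Scalable} M. J. Maher, I. Tachmazidis, G. Antoniou, S. Wade and
L. Cheng. Rethinking defeasible reasoning: a scalable approach. \emph{Theory
and Practice of Logic Programming} 20(4), 2020.

\bibitem{Chaff} M. W. Moskewicz, C. F. Madigan, Y. Zhao, L. Zhang and S. Malik.
Chaff: engineering an efficient SAT solver. In \emph{DAC}, 2001.

\bibitem{Meta} F. Olivieri, G. Governatori, M. Cristani, A. Rotolo and
A. Sattar. Deontic meta-rules. arXiv:2209.12655, 2022.

\bibitem{Seidel} R. Seidel. Backwards analysis of randomized geometric
algorithms. In \emph{New Trends in Discrete and Computational Geometry}.
Springer, 1993.

\bibitem{vW} G. H. von Wright. \emph{Norm and Action}. Routledge and Kegan
Paul, 1963.

\end{thebibliography}

\appendix
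\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:driver}]
A tagged literal is enqueued only when its condition holds. By monotonicity the
condition still holds when it enters $X$, so every $X$ is a stage. The
conditions for $q$ depend on $X$ only through the flags in
$\Occ[q]\cup\Occ[\non q]$, and are examined whenever these change. The final
$X$ therefore contains every tagged literal whose condition holds in it. By
induction on the length of a proof, it contains $E(D)$. The answers of correct
monitors are determined by $X$, so the sequence of stages and calls is
deterministic.

In each head the applicable occurrences form a prefix and the discarded ones a
suffix. For each rule we store the ends of these two segments and the number of
body conditions not yet met. For each tagged literal we store the body and head
positions at which Definition~\ref{def:app} refers to it. When the tagged
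literal enters $X$, we visit these positions, update the counters, and extend
the segments as far as they now reach. Each position is visited a bounded
number of times and each flag is set at most once, for a total of $O(S)$.

We also count the applicable and the live members of each $\Occ^\Box[q]$. With
these counters and the monitors' last answers, a proof condition is evaluated
in constant time. After the initialisation, each evaluation and each call can
be charged to a changed flag, and each flag is charged a bounded number of
times. Finally, a contest of size $N$ has $2N$ flags, which bounds the number
of calls after the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:urn}]
For $t\in C$ let $\lambda_t$ be the number of entries of the pool equal to $t$.
Put
\[
\pi_i=\frac1{2n}+\frac{i}{2m},\qquad
\Phi=\sum_{t\in C}\ \sum_{i=0}^{\lambda_t-1}\frac1{\pi_i}.
\]
By (c), no $\lambda_t$ decreases, so $\Phi$ never decreases. We have
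$1/\pi_0=2n$, and $1/\pi_i\le2m/i$ for $i\ge1$. By (a),
$\sum_{t\in C}\lambda_t\le m$. Adding zero terms if $|C|<k$, and using the
concavity of the logarithm, we get at all times
\[
0\le\Phi\le\sum_{t\in C}\bigl(2n+2m(1+\ln(1+\lambda_t))\bigr)
\le 2kn+2km\bigl(1+\ln(1+m/k)\bigr)=:\Phi^*.
\]
Condition on the entire history before a probe. By (b), some eligible $t\in C$
beats the current attacker. By (a), the probe draws $t$ with probability at
least $\pi_{\lambda_t}$. In that case $t$ is returned and enters the pool, and
$\Phi$ grows by $1/\pi_{\lambda_t}$. The conditional expected increase due to
the probe is therefore at least $1$. Summing over the probes gives
\[
\mathbb{E}[\text{number of probes}]
=\sum_{j\ge1}\Pr[\text{a $j$th probe is made}]\le\Phi^*.
\]
Every search makes at least one probe. A final scan costs $O(n)$ and is
preceded by $n$ probes of the same search. So the time is proportional to the
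number of probes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monitors}]
When \textsc{CheckLost} answers \emph{no}, every applicable attacker has a live
witness that beats it. When it answers \emph{yes}, a search has shown that some
applicable attacker is beaten by no live defender. In \textsc{CheckWon}, all of
$s_1,\dots,s_{i-1}$ are settled. After an answer \emph{no}, $s_i$ is not
settled, and line 2 of the next call detects exactly whether it has become so.
Both monitors are thus correct.

By Lemma~\ref{lem:driver}, the stages $X_0\subset X_1\subset\cdots$ of the run
do not depend on the random choices. Put $n=|T|$ and $c=|A|$. If $n=0$ or
$c=0$, both monitors take time $O(N+1)$, so assume $n,c\ge1$. Outside the
searches, the monitors take time $O(N)$ plus a constant for each search. It
remains to bound the searches.

\paragraph{\textsc{CheckLost}.}
Suppose that the contest is not lost at $X_0$, and let $X_e$ be the last stage
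of the run at which it is not lost. Fix a team $C$ of size at most $k$ for the
live defenders against the applicable attackers at $X_e$. It beats all of those
attackers. By monotonicity, its members are live at all earlier stages, and it
beats every attacker searched for up to $X_e$. Only discarded witnesses are
overwritten. So Lemma~\ref{lem:urn}, with $m=c$, applies to all the searches up
to $X_e$ together.

If the contest is ever lost, there is one further call, at the first stage at
which it is lost. Fix a team of size at most $k$ for the live defenders against
the applicable attackers at that stage. Whether a search succeeds depends only
on its attacker, and Lemma~\ref{lem:urn} applies to the successful searches of
this call. The single failing search costs $O(n)$. The expected total is
$O(kn+kc\log(2+c/k))$.

\paragraph{\textsc{CheckWon}.}
Condition on the order of the attackers. This determines which attackers are
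searched for in each call, and which searches fail. Each attacker is searched
for at most once. Say that a call is \emph{late} if it searches for some $s_i$
with $i>k$. The other calls make at most $k$ searches altogether, at a cost of
$O(kn)$.

Consider a late call with $m\ge1$ successful searches. Its pool has at most $m$
entries. Apply Lemma~\ref{lem:urn} with a team for the applicable defenders
against the live attackers at its stage. Including a possible failure, the
searches of this call take expected time $O(kn+km\log(2+c/k))$. This bound also
holds for $m=0$. The values of $m$ sum to at most $c$. If there are $J$ late
calls, the conditional expected total is therefore
\[
O\bigl(kn(J+1)+kc\log(2+c/k)\bigr).
\]
Every late call except the last ends with a failing search for some $s_i$ with
$i>k$. Let $\tau(s)$ be the index of the first stage at which $s$ is settled,
or $\infty$ if there is none. This does not depend on the order of the
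attackers. If the search for $s_i$ fails, then $\tau(s_i)>\tau(s_j)$ for all
$j<i$. In a uniformly random order this has probability at most $1/i$. Hence
\[
\mathbb{E}[J]\le1+\sum_{k<i\le c}\frac1i\le1+\ln(1+c/k),
\]
and the stated bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slots}]
Divide the slots into groups $G_1,G_2,\dots$, initially empty, and put
$G_0=\emptyset$. We maintain that $|G_j|\le j$ and that the contents of each
group are pairwise incomparable.

To insert $x$, do nothing if some slot holds a $y\succeq x$. Otherwise take the
least $j\ge1$ such that $G_j$ has a slot whose content $y$ satisfies
$x\succeq y$, or $|G_j|<j$. If $G_j$ has such a slot, overwrite it with $x$. If
not, add to $G_j$ a new slot holding $x$. Then exchange the other slots of
$G_j$ with the slots of $G_{j-1}$.

By the choice of $j$, the old $G_{j-1}$ had exactly $j-1$ slots, and their
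contents are incomparable with $x$. So the new $G_j$ holds $j$ pairwise
incomparable elements, which implies $j\le w$. The new $G_{j-1}$ consists of at
most $j-1$ unchanged slots of the old $G_j$. The invariant is preserved, and
there are at most $w(w+1)/2\le w^2$ slots. An insertion inspects each of them a
bounded number of times. The remaining assertions follow from the construction
and the transitivity of $\succeq$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Put $T'$ in a uniformly random order. Let $f(s)$ be the first defender in this
order that beats $s$, if there is one. Start with $U=A'$, and repeat the
following while $U$ is not empty. Choose $s\in U$ uniformly, and scan $T'$ from
the beginning to find $f(s)$. If it does not exist, answer \emph{no}. Otherwise
remove from $U$ all attackers beaten by $f(s)$. When $U$ is empty, answer
\emph{yes}. The answer is always correct.

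We first bound the scans. Call a position $j$ \emph{critical} if the defender
there is $f(s)$ for some $s\in A'$. Condition on the set of the first $j$
defenders. At most $h$ of them beat a member of $A'$ that none of the others
beats, since such pairs form an induced matching. Each of the $j$ defenders is
equally likely to be last, so $j$ is critical with probability at most $h/j$.
Successful scans end at distinct critical positions. Their expected total
length is thus at most $\sum_{j\le|T'|}j\cdot h/j=h|T'|$. At most one scan
fails.

To bound the removals, fix the order and let $u=|U|$. Regard an attacker for
which $f$ is undefined as removing all of $U$. Join two distinct members of $U$
by an edge if choosing one of them would remove the other. An independent set
of size at least two, together with its values of $f$, is an induced matching.
So no independent set has more than $h$ elements, and by Tur\'an's theorem the
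graph has at least $u(u/h-1)/2$ edges. The chosen attacker also removes itself,
so the expected number of removals is at least
\[
1+\frac{u/h-1}{2}\ge\frac{u}{2h}.
\]
After $j$ rounds the expected size of $U$ is at most $(1-1/(2h))^j|A'|$. The
removals in a round cost $O(|U|)$, so their expected total cost is $O(h|A'|)$.
\end{proof}

\end{document}
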